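# Ordering the Shadows: Class Rankings Make OOD Detection Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a classifier to reproduce a teacher's *ranking* of the classes has been observed to improve out-of-distribution (OOD) detection. We give a distribution-free theory of this effect when classes are numerous. Let the $L$ known classes be a random subset of a larger collection. For every network with a linear head that approximately follows the rankings of a fixed teacher, we prove that the non-target logits on the training set predict the false positive rate on unseen classes. The head has $dL$ parameters, but its statistical cost is only $\tilde O(d(B+D))$. Here $B$ bounds the logits, and $D$ is controlled by the excess Plackett–Luce distillation loss. The same quantity replaces $dL$ in the in-distribution error. Both rates are optimal up to logarithms. On separable problems, the minimax OOD error is $\tilde\Theta(\min\{1,d(B+D)/L\})$ with rankings, and at least $1/8$ with labels alone.

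## 1 Introduction

A deployed classifier must reject inputs from classes it was never taught. Denipitiyage et al. [1] recently cast ranking-based OOD detectors as a form of knowledge distillation (KD). They proposed the Plackett–Luce distillation loss (PL-KD), and found that it improves logit-based OOD scores while largely preserving in-distribution (ID) accuracy. Their analysis of detection concerns Gaussian features and the square loss, and they leave the value of explicit ranking supervision as an open problem.

There is a basic obstacle to any general answer. Rejecting a new class requires generalising *across classes*, so the effective sample size is the number $L$ of known classes. A linear head of width $d$ already has $dL$ parameters, and adding classes never closes this gap. It is not evident that rankings help: in the worst case, they do not reduce the sample complexity of multi-class learning [2].

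We show that rankings remove the obstacle when the logits are bounded. Given its ranking, a bounded logit vector is a monotone sequence, which takes only $O(\log L)$ bits to describe to constant precision. Moreover, $2d$ well-chosen training examples stably determine the logits on all the others. This leads to three results.

(i) The PL-KD loss bounds the distance from the student's logits to the vectors that follow the teacher's ranking, with no dependence on $L$ or on the teacher's smallest probability (§3).

(ii) When this distance is small, deleting the target logit of the training examples simulates unseen classes. This holds for any architecture with a linear head, any data and any training algorithm. The ID error then depends on $L$ only logarithmically (§4).

(iii) The resulting rates are minimax optimal up to logarithms, and no method using labels alone has vanishing OOD error (§5, Table 1).

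| Supervision | ID error, $n$ examples | OOD error, $L$ known classes |
|---|---|---|
| Labels | $dL/n$ | at least $1/8$ |
| Labels and rankings | $d\min\{L,B+D\}/n$ | $d(B+D)/L$ |

*Table 1: Minimax errors on separable problems, up to logarithms and capped at a constant.*

For example, there are problems with $d=O(\log L)$ on which one ranked example per class gives OOD error $O(L^{-1}\log^3L)$, whereas polynomially many labelled examples per class leave error $1/8$.

## 2 Background and related work

Throughout, $c$ and $C$ denote positive absolute constants whose values may change, and $L\ge2$.

### 2.1 Classification and ranking distillation

A *student* has logits $f(x)=W^\top\Phi(x)\in\mathbb R^L$. The head $W\in\mathbb R^{d\times L}$ is arbitrary. The backbone $\Phi:\mathcal X\to\mathbb R^d$ belongs to a fixed finite family of size at most $e^s$. Thus $s=0$ for frozen features, and for a trained network $s$ is at most the number of bits in its trainable backbone weights.

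For logits $v$, the Plackett–Luce distribution $\mathrm{PL}(v)$ is the law of the ranking obtained by adding independent standard Gumbel noise to $v$ and sorting. The ListMLE loss [3] of a ranking $\pi$ is $\ell_{\rm pl}(\pi,v)=-\log \mathrm{PL}(v)(\pi)$. Given teacher logits $t$, the PL-KD loss is an unbiased estimate of $\mathbb E_{\pi\sim \mathrm{PL}(t)}\ell_{\rm pl}(\pi,v)$ [1]. Subtracting the minimum over $v$ gives the *excess PL-KD loss*
$$\mathrm{KL}\big(\mathrm{PL}(t)\,\|\,\mathrm{PL}(v)\big).$$
Temperatures are absorbed into $t$ and $v$.

### 2.2 Out-of-distribution detection

A logit-based detector accepts $x$ as ID when $g(f(x))\ge\tau$. We let $g$ be either the maximum logit $\max_y v_y$ or the energy $\log\sum_y e^{v_y}$, with $g=-\infty$ on the empty vector. The third main score in [1], LogitGap, is $L/(L-1)$ times the maximum logit of the mean-centred student, so it is covered too.

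OOD detection is not learnable in general without a link between ID and OOD data [4]. Our link is the usual open-set benchmark protocol, which splits the classes at random into known and unknown ones.

## 3 What ranking losses control

A vector $u$ *follows* a ranking $\pi$ if $u_{\pi(1)}\ge u_{\pi(2)}\ge\cdots$. Define the *ranking defect*
$$\Delta(v,\pi)=\min_{u\text{ follows }\pi}\ \sum_y\psi(v_y-u_y),\qquad \psi(a)=\log\cosh(a/2).$$
It is convex in $v$, is unchanged by centring $v$, and cannot increase when classes are deleted. We will use
$$\tfrac19\min\{a^2,|a|\}\le\psi(a)\le\min\{a^2/8,\ |a|/2\}.\tag{1}$$
The lower bound follows from $\psi(a)\ge a^2/8-a^4/192$ when $|a|\le1$, and then from convexity.

**Proposition 1.** *For all logits $v$, rankings $\pi$, and teacher logits $t$ that follow $\pi$,*
$$\Delta(v,\pi)\le2\,\mathrm{KL}\big(\mathrm{PL}(t)\,\|\,\mathrm{PL}(v)\big)\qquad\text{and}\qquad\Delta(v,\pi)\le2\,\ell_{\rm pl}(\pi,v).$$

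By (1), logit matching also controls the defect. The ordinary KD loss gives no comparable guarantee (§5).

Fix $B\ge1$ and $D\ge0$. We say that $f$ *fits* an example $x$ with ranking $\pi$ if
$$\|f(x)\|_\infty\le B\qquad\text{and}\qquad\Delta(f(x),\pi)\le D.$$

## 4 Dark ranking knowledge certifies OOD detection

### 4.1 A random-split model

**Assumption 1 (Random split).** There are $N\ge2L$ classes, each with $m$ arbitrary fixed examples. The set $S$ of known classes is a uniformly random subset of size $L$. Its examples form the training set, and the remaining examples form the OOD test set.

**Assumption 2 (Fixed teacher).** Each example carries a ranking of the $N$ classes, fixed before $S$ is drawn. Training uses its restriction to $S$.

The teacher need not be accurate or linear, and its rankings may be class-level or instance-level. It may be pre-trained, or it may score each class using that class's own examples, as a nearest-mean rule does. By a union bound, it may also be selected after the split from $e^{s'}$ such teachers, at the cost of adding $s'$ to $s$.

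### 4.2 On the false positive rate for unseen classes

For a student $f$ with logits indexed by $S$, define:

- $\mathrm{FPR}_f(\tau)$, the fraction of OOD examples with $g(f(x))\ge\tau$;
- the *shadow rate* $\mathrm{SH}_f(\tau)$, the fraction of training examples $(x,y)$ with $g(f(x)_{S\setminus\{y\}})\ge\tau$;
- $\nu_f$, the fraction of training examples that $f$ does not fit.

The last two quantities are computable from the training set.

**Theorem 2.** *Fix $\tau\in\mathbb R$ and $\eta,\delta\in(0,1)$, and let*
$$\kappa=s+d(B+D)\log^2(Nm)+\log(1/\delta).$$
*Under Assumptions 1–2, with probability at least $1-\delta$, every student $f$ satisfies*
$$(1-\eta)\,\mathrm{FPR}_f(\tau)\le \mathrm{SH}_f(\tau-1)+\nu_f+\frac{C\kappa}{\eta^2L},\tag{2}$$
$$(1-\eta)\,\mathrm{SH}_f(\tau)\le \mathrm{FPR}_f(\tau-1)+\nu_f+\frac{C\kappa}{\eta^2L}.\tag{3}$$

In words, **a student that follows the rankings scores an unseen class as it scores a known class whose logit has been deleted.** Nothing is assumed about the OOD features, or about the student's fit on them. The unit slack in the threshold can be reduced to any $\gamma\le1$ by applying the theorem to $f/\gamma$ when $g$ is the maximum logit. This replaces $(B,D)$ by $(B/\gamma,D/\gamma^2)$.

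Proposition 1 turns this into a statement about the training objective.

**Corollary 3.** *In the setting of Theorem 2, suppose the rankings sort teacher logits that are fixed before $S$ is drawn. Fix $\mathcal E\ge0$. With probability at least $1-\delta$, every student whose training logits lie in $[-B,B]$, and whose mean excess PL-KD training loss is at most $\mathcal E$, satisfies*
$$\mathrm{FPR}_f(\tau)\le2\,\mathrm{SH}_f(\tau-1)+C\log(Nm)\sqrt{\frac{d\,\mathcal E}{L}}+C\,\frac{s+dB\log^2(Nm)+\log(1/\delta)}{L}.$$

The ratio $\mathcal E/L$ is the excess loss per ranking position.

### 4.3 On in-distribution accuracy

The same mechanism controls the ID error. Let $\varphi(v,y)$ be a fixed function that is $2$-Lipschitz in $v$ for the norm $\|\cdot\|_\infty$. The margin $v_y-\max_{y'\ne y}v_{y'}$ measures misclassification, while $v_y-\tau$ controls false rejection.

**Theorem 4.** *Fix $L$ classes and $\eta,\delta\in(0,1)$. Let $(x_i,y_i,\pi_i)_{i\le n}$ be independent, and let $\mathbb P_{\rm id}$ be the average of their laws. Let $\hat e_f$ be the fraction of examples that $f$ does not fit or that have $\varphi(f(x_i),y_i)\le1$. With probability at least $1-\delta$, every student satisfies*
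$$(1-\eta)\,\mathbb P_{\rm id}\big(\varphi(f(x),y)\le0\big)\le\hat e_f+C\,\frac{s+d(B+D)\log^2(Ln)+\log(1/\delta)}{\eta n}.$$

This can be informative when $n\ll L$, so that most classes never occur as a training label. Hinton et al. [5] observed such an effect when distilling with one digit omitted.

**Relation to existing work.** Masking the target logit to imitate an unknown class is a known heuristic [6]. Randomly sampled classes have been used to study classifiers that score each class separately [7], and the transfer of learned features [8]. Theorem 2 applies to a jointly trained head, every column of which may depend on every known class. Exact logits on $d$ generic inputs determine a linear teacher [9]. Our student needs only their order, and may follow it imperfectly. Norm-based multi-class bounds can avoid explicit polynomial dependence on $L$ [10], but they pay for a norm of the whole head. Theorem 5(c) below shows that this cost cannot be avoided with labels alone.

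## 5 Optimal rates with and without rankings

We now fix the features, so that $x\in\mathbb R^d$. A problem assigns to each class $y$ a law over pairs $(x,\pi)$. It is *$(B,D)$-separable* if there is a head $W^*$ such that, almost surely in each class $y$, the logits $v=(W^*)^\top x$ satisfy
$$v_y\ge2,\qquad \max_{y'\ne y}v_{y'}\le-2,\qquad\|v\|_\infty\le B,\qquad\Delta(v,\pi)\le D.\tag{4}$$

In the *OOD task* there are $2L$ classes, of which a uniformly random half $S$ is known. The learner receives $m$ independent examples per known class, with rankings restricted to $S$, and outputs an arbitrary detector. Its error is the mean rejection probability over known classes plus the mean acceptance probability over unknown classes.

In the *ID task* there are $L$ classes with an arbitrary prior. The learner receives $n$ independent examples, and its error is the misclassification probability.

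Let $R_{\rm ood}$ and $R_{\rm id}$ be the minimax expected errors over $(B,D)$-separable problems.

**Theorem 5.** *Let $B\ge160$. Assume $d\ge C\log(Lm)$ for the OOD task and $d\ge C\log L$ for the ID task.*

*(a) With rankings,*
$$c\min\Big\{1,\frac{d(B+D)}{L\log(Lm)}\Big\}\le R_{\rm ood}\le C\,\frac{d(B+D)\log^2(Lm)}{L}.$$

*(b) With rankings, writing $L_{\rm eff}=\min\{L,B+D\}$,*
$$c\min\Big\{1,\frac{dL_{\rm eff}}{n}\Big\}\le R_{\rm id}\le C\,\frac{dL_{\rm eff}\log^2(Ln)}{n}.$$

*(c) If the rankings are withheld, then $R_{\rm ood}\ge1/8$ and $R_{\rm id}\ge c\min\{1,dL/n\}$, even for $B=160$ and $D=0$.*

*The upper bounds are attained by any head that satisfies (4) on the training set.*

Finding such a head is a convex feasibility problem, and a linear program when $D=0$.

**What cannot be relaxed.** Take the problems in (c) with $m=L$ and $d=O(\log L)$. Choose any head that meets the first three conditions of (4) on the training set, and accept when its maximum logit is non-negative. Each known class is covered by a halfspace containing its $m$ examples, so the VC bound gives expected rejection rate $o(1)$ as $L\to\infty$. On some problem, the expected false positive rate is therefore at least $1/8-o(1)$, although $\mathrm{SH}_f(-1)=0$.

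This head has zero defect against its own rankings, so Assumption 2 cannot be dropped. After multiplication by $\log L$, it also has KD loss at most $L^{-3}$ against the one-hot teacher. Hence Corollary 3 is false with KD in place of PL-KD.

**Relation to existing work.** Yona et al. [2] proved that linear classifiers with $d=2$ need $\Omega(L/\epsilon)$ examples for error $\epsilon$, even with full rankings. They asked what happens in higher dimension, and raised the role of margins. Part (b) with $D=0$ answers this for $d\ge C\log L$: the sample complexity is $\tilde\Theta(d\min\{L,B\}/\epsilon)$. Their negative result thus persists when the ratio of logit range to margin is of order $L$, and fails when that ratio is much smaller. Our lower bounds borrow their device of arranging classes in pairs.

## 6 Conclusion and future work

Ranking supervision replaces the number of classes by $B+D$ in the complexity of a linear head. This makes generalisation to unseen classes possible, and identifies a guarantee that PL-KD provides and ordinary KD does not.

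The theory has two limits. The OOD bounds need $L$ to exceed $s+d(B+D)$ by logarithmic factors, so they give no numerical guarantee on the benchmarks of [1], where $L\le200$. They also exclude an unrestricted teacher trained on the known classes. By §5, removing either the dependence on $d(B+D)$ or the condition on the teacher requires further assumptions. Finding natural ones, and treating covariate shift, remain open.

## A Proofs of main results

We use Lemmas 6–9, which are stated and proved in Appendix B. Matching inverted pairs is a technique from monotonicity testing [11]. Theorems 2 and 4 follow the PAC-Bayes approach to margins [12] and to sample compression [13].

### Proof of Proposition 1

Call $(a,b)$ *inverted* if $a$ precedes $b$ in $\pi$ and $v_b>v_a$. Its *size* is $v_b-v_a$. Repeatedly select a largest inverted pair among the unused classes, until none remains. Let $\rho_y$ be the size of the selected pair containing $y$, or $0$ if there is none.

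Every inverted pair $(a,b)$ has size at most $\max\{\rho_a,\rho_b\}$, because it was available when the first of its members was used. Define
$$u_a=\max\{v_b-\rho_b:\ b=a\text{ or }b\text{ comes after }a\text{ in }\pi\}.$$
Then $u$ follows $\pi$, and $v_a-\rho_a\le u_a\le v_a+\rho_a$. Hence
$$\Delta(v,\pi)\le2\sum_{(a,b)\text{ selected}}\psi(\rho_a).$$

By the Gumbel representation, comparisons within disjoint pairs are independent under any Plackett–Luce law. In a selected pair, $a$ beats $b$ with probability at least $1/2$ under $\mathrm{PL}(t)$, and with probability $\beta=(1+e^{\rho_a})^{-1}<1/2$ under $\mathrm{PL}(v)$. The divergence between these Bernoulli laws is at least
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\beta)\big)=-\tfrac12\log\big(4\beta(1-\beta)\big)=\psi(\rho_a).$$
Data processing gives the first claim. For the second, replace $\mathrm{PL}(t)$ by the point mass at $\pi$, whose divergence from $\mathrm{PL}(v)$ is $\ell_{\rm pl}(\pi,v)$. ∎

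### Proof of Theorem 2

*Prior and posterior.* Define $P$ by choosing a backbone and a list of $2d$ of the $Nm$ examples uniformly at random, and then drawing a surrogate $h$ from the prior of Lemma 7 with $\epsilon=1/N$. This law does not depend on $S$.

Fix $S$ and a student $f$. We may assume $\nu_f<1$. Apply Lemma 6 to the features of the fitted training examples. This gives a frame whose anchors are fitted, and whose domain $U$ contains every fitted training example. Lemma 7 then gives a posterior $Q$, supported on this frame, with
$$\mathrm{KL}(Q\|P)\le s+2d\log(Nm)+Cd(B+D)\log^2N\le C\kappa.$$
Call $x\in U$ *accurate* if $\|h(x)_S-f(x)\|_\infty\le1/4$. Each $x\in U$ is accurate with $Q$-probability at least $1-\epsilon$.

*Properties of the score.* Both choices of $g$ are $1$-Lipschitz in $\|\cdot\|_\infty$, and cannot increase when classes are deleted. Let $q=\eta/5$, and let $G$ contain each class independently with probability $q$. For any non-empty set $A$ of classes and $v\in\mathbb R^A$,
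$$\mathbb P_G\big(g(v_{A\setminus G})<g(v)-\tfrac12\big)\le3q.\tag{5}$$
For the maximum, this event requires deleting a fixed maximiser. For the energy, the deleted share of $\sum_ye^{v_y}$ has mean $q$ and must exceed $1-e^{-1/2}>1/3$, so Markov's inequality applies.

*Proof of (2).* For a surrogate $h$ with domain $U$, let $a_z(A)$ be the fraction of examples of class $z$ such that
$$x\notin U\quad\text{or}\quad g(h(x)_A)\ge\tau-\tfrac34.$$
Let $I$ and $O$ be as in Lemma 8. By Lemmas 8 and 9, with probability at least $1-\delta/2$, all the posteriors above satisfy
$$(1-2q)\,\mathbb E_QO\le\mathbb E_QI+\frac{C\kappa}{q^2L}.\tag{6}$$

An OOD example with $g(f(x))\ge\tau$ is always counted in $O$ if $x\notin U$. Otherwise, it is counted whenever it is accurate and $g(f(x)_{S\setminus G})\ge\tau-1/2$. By (5),
$$\mathbb E_QO\ge(1-3q)\,\mathrm{FPR}_f(\tau)-\epsilon.$$
A training example of class $z$ is counted in $I$ only if it is not fitted, is inaccurate, or has $g(f(x)_{S\setminus\{z\}})\ge\tau-1$. Thus
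$$\mathbb E_QI\le\mathrm{SH}_f(\tau-1)+\nu_f+\epsilon.$$
Since $(1-2q)(1-3q)\ge1-\eta$ and $\epsilon\le1/L$, substituting into (6) proves (2).

*Proof of (3).* Now let $a_z(A)$ count the examples with $x\in U$ and $g(h(x)_A)\ge\tau-3/4$. The same reasoning, applying (5) to $f(x)_{S\setminus\{z\}}$, gives
$$\mathbb E_QI\ge(1-3q)\,\mathrm{SH}_f(\tau)-\nu_f-\epsilon,\qquad\mathbb E_QO\le\mathrm{FPR}_f(\tau-1)+\epsilon.$$
With probability at least $1-\delta/2$, Lemmas 8 and 9 give (6) with $I$ and $O$ exchanged. This proves (3). ∎

### Proof of Corollary 3

If $\mathcal E=0$, take $D=0$, so that $\nu_f=0$. Otherwise, Proposition 1 and Markov's inequality give $\nu_f\le2\mathcal E/D$, and we take $D=\sqrt{\mathcal EL/d}\,/\log(Nm)$. In both cases, apply (2) with $\eta=1/2$. ∎

### Proof of Theorem 4

Define $P$ by choosing a backbone and an index list $J\in[n]^{2d}$ uniformly, and then drawing $h$ from the prior of Lemma 7 for that frame, with $\epsilon=1/n$. Let $\ell(h;x,y)$ indicate the event that $x\notin U$ or $\varphi(h(x),y)\le1/2$. Write $\ell_i$ for its value on example $i$, and $R_i$ for its mean under the law of that example. Let $\hat R$ and $R$ be their respective averages over $i$.

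Condition on $J$, on the examples it indexes, and on $h$. The remaining examples are independent, and for each of them
$$\mathbb E\,e^{-\eta\ell_i}=1-(1-e^{-\eta})R_i\le e^{-\eta(1-\eta)R_i}.$$
For each index in $J$, the factor $e^{\eta(1-\eta)R_i-\eta\ell_i}$ is at most $e$. Hence
$$\mathbb E\,\mathbb E_P\exp\big(\eta n[(1-\eta)R-\hat R]\big)\le e^{2d}.$$

Given $f$, we may assume it fits some example. Construct $Q$ from Lemmas 6 and 7 as before, so that $\mathrm{KL}(Q\|P)\le s+Cd(B+D)\log^2(Ln)$. At an accurate point, $\varphi(h(x),y)$ and $\varphi(f(x),y)$ differ by at most $1/2$. Therefore
$$\mathbb E_QR\ge\mathbb P_{\rm id}\big(\varphi(f(x),y)\le0\big)-\epsilon,\qquad\mathbb E_Q\hat R\le\hat e_f+\epsilon.$$
Lemma 9 completes the proof. ∎

### Proof of Theorem 5

*Upper bounds.* A head satisfying (4) on the training set exists, namely the restriction of $W^*$. Choose any such head.

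For the ID task, Theorem 4 with the margin gives the bound involving $B+D$. The bound involving $L$ is classical. The predictions on $2n$ points are determined by the signs of at most $2nL^2$ linear forms in $dL$ variables, so there are at most $(CnL^2)^{dL}$ patterns, and the realisable VC bound applies.

For the OOD task, accept when $\max_yf_y(x)\ge0$. Conditionally on $S$, Theorem 4 with $\varphi(v,y)=v_y$ and $n=Lm$ bounds the rejection rate. For the acceptance rate, draw $m$ examples from each of the $2L$ classes before drawing $S$, and apply (2) with $\tau=0$. Here $\mathrm{SH}_f(-1)=\nu_f=0$. The learner never sees the examples of unknown classes, so its empirical and population false positive rates have equal expectation. In all applications, take $\eta=1/2$, with $\delta=1/L$ for the OOD task and $\delta=1/(2n)$ for the ID task.

*Blocks.* For $M\ge2$ and $r=\lceil64\log M\rceil$, there are unit vectors $c_0,\dots,c_{M-1}\in\mathbb R^r$ with pairwise inner products in $[-1/4,1/4]$. This follows by applying Hoeffding's inequality to random sign vectors. We call them *codewords*.

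One input coordinate always equals $1$, and every class has weight $-2$ on it. The other coordinates, and the classes, are divided into blocks. The inputs and weights of a class vanish on the coordinates of other blocks. Thus, on an input from one block, every class outside that block has logit $-2$. Each block has its own constant coordinate, so its own logits can be any affine functions of its coordinates.

A *hard block* has $K\le M$ pairs of classes $j^+,j^-$, for $0\le j<K$. Its inputs are indexed by $(i,a)$, where $0\le i<K$ and $a$ is a vector. Their coordinates consist of $1$, the binary digits of $i$, the codeword $c_i$, and $a$. The logits are
$$v_{j^\pm}=-80\,t(i,j)\pm\big[\sigma_j(a)+16(1-\langle c_i,c_j\rangle)\big].\tag{7}$$
Here $\sigma_j$ is a hidden affine function, with values in $[-8,-4]\cup[4,12]$ on all the vectors $a$ that we use. The label of $(i,a)$ is $i^+$ if $\sigma_i(a)>0$, and $i^-$ otherwise.

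Let $i\oplus j$ denote the bitwise exclusive or, read as an integer. The teacher ranks the label first, then the classes outside the block in a fixed order, and then the label's partner. The remaining pairs follow in increasing order of $i\oplus j$, with $j^+$ before $j^-$. This ranking is a function of the label, so it reveals nothing further.

We use two choices of $t$. Both are affine in the input coordinates and satisfy $t(i,i)=0$. The label therefore has logit in $[4,12]$, and its partner has logit in $[-12,-4]$. For $j\ne i$, the bracket in (7) lies in $[4,32]$.

- *Steep block:* $t(i,j)=i\oplus j$, with $K$ a power of two. The other pairs occupy the disjoint intervals $[-80t-32,-80t+32]$, for $1\le t<K$. So $v$ follows the teacher's ranking, and $\|v\|_\infty\le80K$.
- *Flat block:* $t(i,j)=1-\langle c_i,c_j\rangle$. All non-target logits in the block lie in $[-132,-4]$. Raising them to $-2$ gives a vector that follows the ranking. So $\|v\|_\infty\le132$, and $\Delta(v,\pi)\le130K$ by (1).

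Consequently, for every power of two $K\le\max\{B,D\}/160$, one of the two blocks satisfies (4).

*Lower bound in (a).* Take $M=2Lm$, and assume $d\ge16r$. Let $K$ be the largest power of two not exceeding $\min\{L,\max\{B,D\}/160\}$. Use
$$H=\min\{\lfloor d/(4r)\rfloor-1,\ \lfloor L/K\rfloor\}$$
hard blocks, in which $a$ ranges over the codewords. Each needs at most $4r$ coordinates, and
$$HK\ge c\min\{L,\ d(B+D)/r\}.$$
The leftover classes form one more block. There, class $z$ has the single input $(1,c_z)$, the logits are $v_y=8\langle c_y,c_z\rangle-6$, and the teacher sorts all the logits. This block satisfies (4) and involves nothing hidden. Together with the global constant, it needs at most $4r$ coordinates.

Independently for each of the $HK$ hard pairs, draw a uniform codeword $a_j$ and set $\sigma_j(a)=8-16\langle a_j,a\rangle$. Class $j^-$ has the single input $(j,a_j)$. Class $j^+$ is uniform over the $M-1$ inputs $(j,a)$ with $a\ne a_j$.

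Fix a hard pair. With probability at least $1/4$, we have $j^+\in S$ and $j^-\notin S$. Condition on such an $S$, on the training set, and on the learner's randomness. Then $a_j$ is uniform over the codewords not seen in class $j^+$, of which there are at least $M-m$. Let $\theta$ be the fraction of these for which $(j,a)$ is accepted. Class $j^-$ is accepted with probability $\theta$. At most one rejected codeword equals $a_j$, so class $j^+$ is rejected with probability at least
$$\frac{(1-\theta)(M-m)-1}{M}\ge1-\theta-\frac{m+1}{M}\ge\frac12-\theta.$$
Each hard pair thus adds at least $1/(8L)$ to the expected error. Hence $R_{\rm ood}\ge HK/(8L)$.

*Lower bound in (b).* Take $M=L$ and one hard block, with $K$ the largest power of two not exceeding $\min\{L/2,\max\{B,D\}/160\}$. The other classes form a leftover block as above, with prior probability zero. Let $a$ range over the standard basis of $\mathbb R^{d'}$, where $d'=\lceil d/2\rceil$. These coordinates fit because $d\ge C\log L$. Choose the values $\sigma_j(a)\in\{-4,4\}$ independently and uniformly.

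The $Kd'$ inputs now have independent labels, each uniform over two classes. Give mass $1/(2n)$ to each of $\min\{Kd'-1,n\}$ inputs, and put the remaining mass on one other input. Each of the former is unseen with probability at least $1/2$, and is then misclassified with probability at least $1/2$. Hence $R_{\rm id}\ge\min\{Kd'-1,n\}/(8n)$.

*Part (c).* Use a single flat block, with $K=L$ for the OOD task and $K=\lfloor L/2\rfloor$ for the ID task. Let the teacher sort the true logits, so that (4) holds with $B=160$ and $D=0$. As the rankings are withheld, the two arguments above apply unchanged. ∎

## B Additional helper results

The first lemma constructs a volumetric spanner [14], using the exchange argument of [15].

**Lemma 6.** *Every non-empty finite set $V\subset\mathbb R^d$ contains $z_1,\dots,z_{2d}$, repetitions allowed, such that each $z\in V$ equals $\sum_i\alpha_iz_i$ for some $\|\alpha\|_2\le1$.*

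*Proof.* Work in the span of $V$, which we may assume is non-zero. Choose the list to maximise the determinant of $\Sigma=\sum_iz_iz_i^\top$. Since $\sum_iz_i^\top\Sigma^{-1}z_i\le d$, some $i$ has $z_i^\top\Sigma^{-1}z_i\le1/2$. Replacing $z_i$ by $z$ multiplies the determinant by
$$(1-z_i^\top\Sigma^{-1}z_i)(1+z^\top\Sigma^{-1}z)+(z_i^\top\Sigma^{-1}z)^2,$$
which must be at most $1$. So $z^\top\Sigma^{-1}z\le1$, and we take $\alpha_j=z_j^\top\Sigma^{-1}z$. ∎

Let $\mathcal Y$ be a set of $N$ classes. A *frame* consists of a backbone $\Phi$ and $2d$ *anchors* $(x_i,\pi_i)$, where each $\pi_i$ ranks $\mathcal Y$. Its *domain* $U$ is the set of $x$ such that $\Phi(x)=\sum_i\alpha_i\Phi(x_i)$ for some $\|\alpha\|_2\le1$. Let $\alpha(x)$ be the solution of least norm. Vectors $Z_1,\dots,Z_{2d}\in\mathbb R^{\mathcal Y}$ define a *surrogate* $h(x)=\sum_i\alpha_i(x)Z_i$ on $U$.

**Lemma 7.** *Let $\epsilon\in(0,1]$ and $\Lambda=\log(4N/\epsilon)$. Each frame has a prior $P_0$ over surrogates with the following property. Let $f=W^\top\Phi$ be any student on classes $A\subseteq\mathcal Y$ that fits every anchor, with rankings restricted to $A$. Then there is a law $Q$ with $\mathrm{KL}(Q\|P_0)\le Cd(B+D)\Lambda^2$ such that, for every $x\in U$,*
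$$Q\big(\|h(x)_A-f(x)\|_\infty>\tfrac14\big)\le\epsilon.$$

*Proof.* Set $b=1/(8\Lambda)<1$. Let $\mathcal M_i$ be the set of vectors that follow $\pi_i$ and have entries in $b\mathbb Z\cap[-B-b,B+b]$. Such a vector is determined by how often each value occurs, so
$$|\mathcal M_i|\le(N+1)^{2B/b+3}.$$
Under $P_0$, the $Z_i$ are independent. Each is a uniform element of $\mathcal M_i$ plus $b\zeta_i$, where $\zeta_i$ has independent standard Laplace entries.

*Posterior.* Let $u_i$ attain the defect of $f(x_i)$. By clipping, we may assume its entries lie in $[-B,B]$. Extend it to $\mathcal Y$ by giving each class outside $A$ the value of the nearest class of $A$ ranked above it, or $B$ if there is none. The extension follows $\pi_i$. Let $e_i=f(x_i)-u_i$ on $A$, and $e_i=0$ elsewhere.

Draw independent uniform $\theta_i\in[0,1)$, and set $\tilde u_{iy}=b\lfloor u_{iy}/b+\theta_i\rfloor$. Because $\theta_i$ is shared by all classes, $\tilde u_i\in\mathcal M_i$. Let $Q$ be the law of the vectors $Z_i=\tilde u_i+e_i+b\zeta_i$.

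*Divergence.* Shifting a standard Laplace variable by $a$ costs divergence $|a|+e^{-|a|}-1\le\min\{a^2,|a|\}$. By the chain rule, data processing and (1),
$$\mathrm{KL}(Q\|P_0)\le\sum_i\Big[\log|\mathcal M_i|+\frac9{b^2}\sum_y\psi(e_{iy})\Big]\le Cd(B+D)\Lambda^2.$$

*Accuracy.* Fix $x\in U$ and $y\in A$. Since the head is linear, $f(x)=\sum_i\alpha_i(x)f(x_i)$. Therefore
$$h_y(x)-f_y(x)=b\sum_i\alpha_i(x)\xi_i,\qquad\xi_i=(\tilde u_{iy}-u_{iy})/b+\zeta_{iy}.$$
The $\xi_i$ are independent, and their first terms are centred and lie in $[-1,1]$. So for $|\lambda|\le1/2$,
$$\mathbb Ee^{\lambda\xi_i}\le \frac{e^{\lambda^2/2}}{1-\lambda^2}\le e^{2\lambda^2}.$$
Taking $\lambda=\pm\alpha_i(x)/2$ and applying Markov's inequality gives
$$Q\big(|h_y(x)-f_y(x)|>\tfrac14\big)\le2e^{1/2}e^{-1/(8b)}\le4e^{-\Lambda}=\epsilon/N.$$
A union bound over $y$ finishes the proof. ∎

In Theorem 2, each class acts both as a source of examples and as a competitor for the examples of other classes. The next lemma separates these roles by decoupling on a random subset [16].

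**Lemma 8.** *Let $S$ be a uniform $L$-subset of $N\ge2L$ classes. Let $G$ contain each class independently with probability $q\le1/2$. For each class $z$, let $a_z$ map sets of other classes to $[0,1]$. Put $\bar a_z=\mathbb E_G\,a_z(S\setminus(G\cup\{z\}))$ and*
$$I=\frac1L\sum_{z\in S}\bar a_z,\qquad O=\frac1{N-L}\sum_{z\notin S}\bar a_z.$$
*Then $\mathbb E_S\exp\big(q^2L[(1-2q)O-I]\big)\le N+1$. The same holds with $I$ and $O$ exchanged.*

*Proof.* First let $S$ contain each class independently with probability $p=L/N\le1/2$. Put $\lambda=q(1-2q)$. Fix $G$ and condition on $S\setminus G$. For $z\in G$, the variables
$$X_z=a_z(S\setminus G)\Big[\frac{\lambda p}{1-p}\mathbf 1\{z\notin S\}-q\,\mathbf 1\{z\in S\}\Big]$$
are then independent, with $|X_z|\le1$. Using $e^X\le1+X+X^2$,
$$\mathbb Ee^{X_z}\le1+a_z(S\setminus G)\,p\,(\lambda-q+\lambda^2+q^2)\le1.$$
Hence $\mathbb E_S\exp(\sum_{z\in G}X_z)\le1$ for every $G$. For fixed $S$,
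$$\mathbb E_G\sum_{z\in G}X_z=qL(\lambda O-qI)=q^2L[(1-2q)O-I].$$
Jensen's inequality over $G$ now gives the claim with $1$ in place of $N+1$.

Since $L$ is a mode of $|S|$, the event $|S|=L$ has probability at least $1/(N+1)$. Conditioning on it yields the uniform subset and the stated bound. For the exchanged version, use the bracket $\lambda\mathbf 1\{z\in S\}-\frac{qp}{1-p}\mathbf 1\{z\notin S\}$, which obeys the same moment bound. ∎

The last lemma is the standard PAC-Bayes change of measure.

**Lemma 9.** *Let the law $P$ and the function $F$ depend on random data, with $\mathbb E\,\mathbb E_Pe^F\le T$. With probability at least $1-\delta$, every $Q$ satisfies $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log(T/\delta)$.*

*Proof.* By Markov's inequality, $\mathbb E_Pe^F\le T/\delta$ with probability at least $1-\delta$. By Jensen's inequality, $\mathbb E_QF-\mathrm{KL}(Q\|P)\le\log\mathbb E_Pe^F$ for every $Q$. ∎
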